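# Sharp Error Exponents for Finite-Dimensional Alternative Theorems When Near Semiconvexlikeness Holds for Most Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set-valued map is nearly semiconvexlike when one fixed convex combination of any two attainable right-hand sides is attainable. In this paper, we let this condition fail for a proportion $\eta$ of the pairs. We work in $R^d$ with closed pointed cones, inside a half-space where the attainable set has finite positive volume. The alternative theorem then holds after a set of relative volume $O(\eta^{2/(d+3)})$ is discarded. If the range is bounded and the cone has interior points, the unmodified alternative fails on a volume $O(\eta^{1/(d+1)})$, and the multiplier rule holds with error $O(\eta^{1/(2d)})$. Examples show that none of these exponents can be increased, for any weight and any $d\ge2$.

**Key words.** Set-valued maps, Near semiconvexlikeness, Theorems of the alternative, Stability of convexity, Lower bounds.

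## 1. INTRODUCTION

Multiplier rules for nonconvex problems are often derived from alternative theorems with weak convexity assumptions. Illés and Kassay [1] proved such a theorem for convexlike programs with inequality and equality constraints. Huang [2] extended it to nearly semiconvexlike set-valued maps and deduced optimality conditions. The hypothesis of [2] uses a single weight $\alpha$: the set $M$ of attainable right-hand sides must satisfy $\alpha M+(1-\alpha)M\subset M$. It still concerns every pair of points, and we ask what remains when only most pairs satisfy it.

Related questions have been studied for a set $S\subset R^d$. Figalli and Jerison [3] showed that $S$ is close to its convex hull when $(S+S)/2$ is only slightly larger than $S$. Van Hintum, Spink and Tiba [4] obtained the sharp linear estimate for $\alpha S+(1-\alpha)S$. These results involve all pairs. Shao [5] passed from most pairs to all pairs by the arithmetic removal lemma, without polynomial bounds. Burchard [6] determined the equality cases of the Riesz inequality, which cover the case of almost all pairs. Christ [7] proved its stability for strictly admissible triples of sets, a class that excludes $(\alpha S,(1-\alpha)S,S)$. Rademacher and Vempala [8] showed that testing convexity on random segments can take exponentially many trials in the dimension.

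In this paper, we find the sharp rates in each fixed dimension. Suppose that $S$ has finite positive volume, and that the $\alpha$-combination of two random points of $S$ leaves $S$ with probability at most $\eta$. We prove that $S$ differs from a convex set by a relative volume $O(\eta^{2/(d+3)})$, and that this exponent is optimal. To our knowledge this is new for $d\geq 2$. The proof rests on an inequality that charges the holes of a polytope to its vertices. The same inequality gives sharp approximate forms of the alternative theorem and, for inequality constraints and bounded ranges, of the multiplier rule.

Section 2 collects notation and tools. Section 3 contains the alternative theorems and the examples that limit them. Section 4 treats optimality conditions.

## 2. DEFINITIONS AND PRELIMINARIES

All spaces are Euclidean, with null element $O$. We write $|A|$ for the Lebesgue measure of $A$, $A\triangle A'$ for the symmetric difference, and $U(y,r)$ for a closed ball. We fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. The letter $\eta$ always denotes a positive number. The positive constants $c,C$ may change from line to line.

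**DEFINITION 2.1.** Let $S\subset R^d$ be measurable, with $0<|S|<\infty$. For $a\in(0,1)$ and $x\in R^d$, put
$$v_a(x)=|\{y\in S: ax+(1-a)y\notin S\}|.$$
A pair $(x,y)\in S\times S$ is *bad* if $\alpha x+\beta y\notin S$. The *defect* of $S$ is the proportion of bad pairs, namely $|S|^{-2}\int_S v_\alpha$.

**LEMMA 2.1.** If $S$ has defect at most $\eta$ and $a=\alpha^j$ with $j\ge1$, then $\int_S v_a\le j\alpha^{-jd}\eta|S|^2$.

Proof. For $x,y\in S$ put $z_i=\alpha^ix+(1-\alpha^i)y$, so that $z_0=x$ and $z_{i+1}=\alpha z_i+\beta y$. If $z_j\notin S$, then $(z_i,y)$ is bad for some $i<j$. The map $(x,y)\mapsto(z_i,y)$ has Jacobian $\alpha^{id}$. Sum over $i$. □

We shall use two known results.

**LEMMA 2.2 (See Ref. 9).** If $A,A'$ are nonempty compact subsets of a torus $R^d/\Lambda$ of volume $\omega$, then $|A+A'|\ge\min(\omega,|A|+|A'|)$.

**LEMMA 2.3 (See Ref. 10).** Let $d\ge2$ and $n\ge1$. Every convex body $K\subset R^d$ contains a polytope $P$ with at most $n$ vertices such that $|K\setminus P|\le C n^{-2/(d-1)}|K|$, where $C$ depends only on $d$.

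## 3. ALTERNATIVE THEOREMS

We first study a set $S$ as in Definition 2.1. The covering and absorption scheme of the next lemma follows Ref. 4. Here every averaging step uses a vertex, so that each error can be charged to a vertex.

**LEMMA 3.1.** Let $0<\kappa\le1/2$ and $0<a\le\kappa/(d+1)$. Let $V\subset R^d$ be finite, $o\in V$ and $P=\operatorname{conv}V$. Then
$$|P\setminus S|\le C\Big(|(o+\kappa(P-o))\setminus S|+\sum_{x\in V}v_a(x)\Big),\tag{3.1}$$
where $C$ depends only on $d,a,\kappa$.

Proof. We may assume that $P$ has interior points. Triangulate the facets not containing $o$, without new vertices, and join them to $o$. This divides $P$ into simplices with disjoint interiors. Let $\Delta$ be one of them, with vertices $x_0=o,x_1,\dots,x_d$. Put
$$\tau=1-a,\qquad T_i(y)=ax_i+\tau y,\qquad N=\Delta\setminus S,$$
$$\sigma=\sum_{i=0}^d|\{y\in\Delta\cap S:T_i(y)\notin S\}|.$$
Each $T_i$ maps $\Delta$ into itself, and $|T_i(A)\cap N|\le\tau^d(|A\cap N|+\sigma)$ for measurable $A\subset\Delta$. Hence every composition $T$ of $n$ of these maps satisfies
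$$|T(A)\cap N|\le\tau^{nd}|A\cap N|+n\sigma.\tag{3.2}$$

Use barycentric coordinates, so that the $x_i$ are the unit vectors of $R^{d+1}$. Then
$$T_{i_0}\circ\dots\circ T_{i_{n-1}}(y)=q+\tau^ny,\qquad q=\sum_{k<n}a\tau^kx_{i_k}.$$
We claim that
$$p\ge0,\ \ \sum_i p_i\ge1-(1-\kappa)\tau^n\quad\Longrightarrow\quad q\le p\ \text{ for some } i_0,\dots,i_{n-1}.\tag{3.3}$$
Indeed, subtract the terms of $q$ from $p$ one at a time. After $k<n$ steps, the remaining coordinates have sum at least
$$\tau^k-(1-\kappa)\tau^n\ge\kappa\tau^k\ge(d+1)a\tau^k.$$
So one of them is at least $a\tau^k$, and we take its index as $i_k$.

Put $\gamma=\tau^n/(2d+2)$ and $J=(d+2)(1+1/\gamma)^{d-1}$, and fix $n$ so large that $J\tau^{nd}\le1/2$. Then fix $m$ with $\tau^m\le\gamma$. For $z\in\Delta$ there are two cases.

First case: $z_0<\gamma$. Round the coordinates of $z$ down to multiples of $\gamma$, obtaining $p$. Then $p_0=0$ and $1-(d+1)\gamma\le\sum p_i\le1$, so at most $J$ vectors $p$ occur. Each satisfies the hypothesis of (3.3), and we choose one composition $T$ of length $n$ for it. Since $q\le p\le z$, we have $z\in T(\Delta)$.

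Second case: $z_0\ge\gamma$. Apply (3.3), with $m$ in place of $n$, to $p=z-(1-\kappa)\tau^mx_0$. The point $(z-q)/\tau^m$ lies in
$$\Delta'=\{y\in\Delta:y_0\ge1-\kappa\}=o+\kappa(\Delta-o).$$
Thus $z\in T(\Delta')$ for one of the $(d+1)^m$ compositions of length $m$.

By (3.2),
$$|N|\le\tfrac12|N|+Jn\sigma+(d+1)^m\big(|\Delta'\setminus S|+m\sigma\big).$$
Hence $|N|\le C(|\Delta'\setminus S|+\sigma)$. The simplices have disjoint interiors, so their numbers $\sigma$ add up to at most $\sum_{x\in V}v_a(x)$. Summing over the simplices gives (3.1). □

**LEMMA 3.2.** There are $a=\alpha^j$ and $C$, depending only on $d,\alpha$, with the following property. Let $S$ have defect at most $\eta$, and let $0<s\le a$. If $G\subset S$ is compact, $|G|\ge|S|/2$ and $v_a\le s|S|$ on $G$, then
$$|\operatorname{conv}G\setminus S|\le C(\eta+s^{2/(d+1)})|S|.$$

Proof. By dilation, assume that $|S|=1$. Define
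$$\omega_d=2(16d(d+1))^d,\qquad k_0=2^{d+1}\omega_d,\qquad k_1=k_0+d(k_0+1),$$
$$\kappa=\big(2^{d+6}dk_1(\alpha^{-d}+\beta^{-d})\big)^{-1}.$$
Choose $a=\alpha^j$ with $a\le\kappa/(d+1)$ and $8d(d+1)(k_0+1)a\le1$. Put $\tau=1-a$.

*Step 1. Translations that almost preserve $S$.* The function $\varphi(w)=|S\setminus(S+w)|$ is even and subadditive. Since $\int(1-\varphi)=1$, we have
$$|\{\varphi\le1/2\}|\le2.\tag{3.4}$$
For $x,x'\in G$, each of $ax+\tau S$ and $ax'+\tau S$ meets $S$ in measure at least $\tau^d(1-s)$. So their intersection has measure at least $2\tau^d(1-s)-1$, which gives
$$\varphi\big(a(x-x')/\tau\big)\le\tau^{-d}-1+2s\le4da.$$
Let $A=G-G$, and let $A_k$ be the sum of $k$ copies of $A$. Then
$$\varphi\le4dak\quad\text{on }(a/\tau)A_k.\tag{3.5}$$

*Step 2. The size of the hull.* Choose $e_1,\dots,e_d\in A$ maximizing $\omega=|\det(e_1,\dots,e_d)|$. Put $Q=\sum[-1,1]e_i$, and let $\Lambda$ be the lattice generated by the $e_i$. By Cramer's rule, $A\subset Q$.

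The projection $\pi:R^d\to R^d/\Lambda$ is almost everywhere $2^d$-to-one on $Q$. Hence $|\pi A|\ge2^{-d-1}$, and Lemma 2.2 gives
$$|\pi A_k|\ge\min(\omega,2^{-d-1}k)\quad\text{for all }k\ge1.\tag{3.6}$$
Take $k=\lfloor1/(8d(d+1)a)\rfloor$. Then $k>k_0$ and $ka\ge1/(16d(d+1))$. The set $A_{(d+1)k}$ contains $A_k+\{\sum n_ie_i:n_i=1,\dots,k\}$. So it has at least $k^d$ points in every coset of $\Lambda$ that meets $A_k$. By (3.4) and (3.5),
$$k^d|\pi A_k|\le|A_{(d+1)k}|\le2a^{-d}.$$
Thus $|\pi A_k|\le\omega_d$. Since $2^{-d-1}k>\omega_d$, (3.6) yields $\omega\le\omega_d$. Therefore
$$1/2\le|Q|\le2^d\omega_d.$$

*Step 3. An almost full parallelepiped.* By (3.6), the compact set $\pi A_{k_0}$ has full measure, so it is the whole torus. Every $w\in Q$ is therefore the sum of a point of $A_{k_0}\subset k_0Q$ and a point of $\Lambda\cap(k_0+1)Q$. Since $O,\pm e_i\in A$, we obtain $Q\subset A_{k_1}$.

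By (3.5), $\varphi\le4dk_1a$ on $aQ$. By subadditivity, $\varphi\le16dk_1\kappa$ on $2\kappa Q$. We have
$$\int_S|(o+2\kappa Q)\setminus S|\,do=\int_{2\kappa Q}\varphi,$$
so some $o\in G$ satisfies $|(o+2\kappa Q)\setminus S|\le32dk_1\kappa|2\kappa Q|$.

Let $z\in o+\kappa Q$. The vectors $w\in\kappa Q$ for which $z+\beta w$ or $z-\alpha w$ lies outside $S$ have measure at most
$$(\alpha^{-d}+\beta^{-d})\,32dk_1\kappa\,2^d|\kappa Q|=|\kappa Q|/2.$$
If $z\notin S$, every other $w\in\kappa Q$ gives a bad pair $(z+\beta w,z-\alpha w)$. The map from $(z,w)$ to this pair preserves measure. Consequently
$$|(o+\kappa Q)\setminus S|\le4\kappa^{-d}\eta.\tag{3.7}$$

*Step 4. Approximation by a polytope.* Put $K=\operatorname{conv}G$. Then $K\subset o+Q$, so $|K|\le C$. For $d\ge2$, apply Lemma 2.3 with $n=\lceil s^{-(d-1)/(d+1)}\rceil$, and write each vertex as a convex combination of $d+1$ points of $G$. Adding $o$, we get a set $V\subset G$ of at most $Cn$ points with
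$$|K\setminus\operatorname{conv}V|\le Cs^{2/(d+1)}.$$
For $d=1$, let $n=1$, and let $V$ consist of $o$ and the endpoints of $K$. In both cases, (3.1) and (3.7) give
$$|\operatorname{conv}V\setminus S|\le C(\eta+ns)\le C(\eta+s^{2/(d+1)}).\qquad\square$$

**THEOREM 3.1.** Let $S\subset R^d$ be measurable, with $0<|S|<\infty$ and defect at most $\eta$. Then there is a convex set $K$ with
$$|S\triangle K|\le C\eta^{2/(d+3)}|S|,$$
where $C$ depends only on $d,\alpha$.

Proof. If $\eta$ exceeds a constant depending on $d,\alpha$, take $K=\emptyset$. Otherwise take $a$ from Lemma 3.2 and $s=\eta^{(d+1)/(d+3)}$. By Lemma 2.1, Markov's inequality and inner regularity, there is a compact $G\subset S$ with
$$v_a\le s|S|\ \text{ on }G,\qquad|S\setminus G|\le C\eta^{2/(d+3)}|S|.\tag{3.8}$$
As $\eta$ is small, $s\le a$ and $|G|\ge|S|/2$. Put $K=\operatorname{conv}G$ and apply Lemma 3.2, noting that $s^{2/(d+1)}=\eta^{2/(d+3)}$. □

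We now turn to set-valued maps, under the following standing assumptions.

Let $R^d=Y_1\times Y_2$ and $Y_+=Y_{1+}\times Y_{2+}$, where the cones are closed, convex and pointed, and $\operatorname{int}Y_{1+}\neq\emptyset$. Denote the dual cone by $Y_+^*$. Fix a linear functional $t$ of norm one that is positive on $Y_+\setminus\{O\}$, and put $B=\{y:t(y)\le1\}$. Let $D$ be a nonempty set, and let $F(x)=g(x)\times h(x)\subset Y_1\times Y_2$ be nonempty for $x\in D$. Put
$$M=F(D)+(\operatorname{int}Y_{1+})\times Y_{2+},\qquad S=M\cap B.$$
Note that $M+Y_+\subset M$.

**DEFINITION 3.1.** The map $F$ has *defect at most $\eta$* if $S$ is measurable, $0<|S|<\infty$, and $S$ has defect at most $\eta$.

By Lemma 3.4 of Ref. 2, a map that is nearly semiconvexlike with weight $\alpha$ has no bad pairs at all.

**LEMMA 3.3.** If $G\subset B$, then $(\operatorname{conv}G+Y_+)\cap B=\operatorname{conv}((G+Y_+)\cap B)$.

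Proof. Only "$\subset$" needs proof. Let $z=\sum\lambda_ix_i$ be a convex combination of points of $G$, and let $z+k\in B$ with $k\in Y_+\setminus\{O\}$. Then $0<t(k)\le1-t(z)$. Put $\theta_i=(1-t(x_i))/(1-t(z))\ge0$. We have $x_i+\theta_ik\in B$ and $\sum\lambda_i(x_i+\theta_ik)=z+k$. □

For a right-hand side $b=(b_1,b_2)$, consider two systems.

**System 1.** $\exists x\in D$ such that $(b_1-g(x))\cap\operatorname{int}Y_{1+}\ne\emptyset$ and $(b_2-h(x))\cap Y_{2+}\ne\emptyset$.

**System 2.** $\exists y^*\in Y_+^*\setminus\{O\}$ such that $\langle y-b,y^*\rangle\ge0$ for all $y\in F(D)$.

System 1 is solvable exactly when $b\in M$. By separation, System 2 is solvable whenever $b\notin\operatorname{conv}F(D)+Y_+$.

**THEOREM 3.2 (Alternative theorem).** Let $F$ have defect at most $\eta$. Then there is a measurable set $E\subset B$ with $|E|\le C\eta^{2/(d+3)}|S|$, where $C$ depends only on $d,\alpha$, such that for each $b\in B\setminus E$ exactly one of the following holds:

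(i) System 1 has a solution;

(ii) $\exists y^*\in Y_+^*\setminus\{O\}$ such that $\langle y-b,y^*\rangle>0$ for all $y\in S\setminus E$.

Proof. If $\eta$ is not small, take $E=S$ and $y^*=t$. Otherwise take $G$ as in (3.8). The set $G^+=(G+Y_+)\cap B$ is compact, and $G\subset G^+\subset S$. Since $M+Y_+\subset M$ and $B$ is convex, we have $v_a(x+k)\le v_a(x)$ whenever $k\in Y_+$ and $x+k\in B$. So Lemma 3.2 applies to $G^+$. With $K=\operatorname{conv}G^+$, the set $E=S\triangle K$ has the stated measure.

Let $b\in B\setminus E$. If $b\in S$, then (i) holds, and (ii) fails at $y=b$. If $b\notin S$, then $b\notin K$. By Lemma 3.3, $b$ lies outside the closed convex set $\operatorname{conv}G+Y_+$, which contains $S\setminus E$. Strict separation gives (ii). □

**EXAMPLE 3.1.** *The exponent $2/(d+3)$ in Theorems 3.1 and 3.2 is optimal for every $\alpha$, every $d\ge2$, and every choice of $Y_+$ and $t$.*

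Use orthogonal coordinates $y=(\xi,t)$, with $\xi\in R^{d-1}$. Choose $\gamma\in(0,1]$ such that $t\ge\gamma\|\xi\|$ on $Y_+$. For small $\ell>0$ put
$$\psi_0(\xi)=\frac\gamma2\Big(\sqrt{1+\|\xi\|^2}-1\Big),\qquad\psi(\xi)=\psi_0(\xi)+\ell^2\cos(\pi\xi_1/\ell).$$
Let $D=\{(\xi,t):\psi(\xi)<t\le1\}$ and $F(y)=\{y\}$. Since $\psi$ is $\gamma$-Lipschitz, $S=D$. This set is uniformly bounded, and $|S|\ge c$.

The function $\psi_0$ is strongly convex on bounded sets, and $|\psi-\psi_0|\le\ell^2$. So a bad pair $((\xi,t),(\xi',t'))$ satisfies
$$\alpha(t-\psi(\xi))+\beta(t'-\psi(\xi'))+c\|\xi-\xi'\|^2\le2\ell^2.$$
The three terms are nonnegative. Hence the defect is at most $C\ell^2\ell^2\ell^{d-1}=C\ell^{d+3}$.

Let $e$ be the first unit vector of $R^{d-1}$, and put $m(\xi)=(\psi(\xi+\ell e)+\psi(\xi-\ell e))/2$. Then $\psi(\xi)-m(\xi)\ge\ell^2(2\cos(\pi\xi_1/\ell)-1/4)$. Therefore
$$W=\{(\xi,t):\|\xi\|\le1,\ m(\xi)<t<\psi(\xi)\}$$
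has measure at least $c\ell^2$ and misses $S$. Each $(\xi,t)\in W$ is the midpoint of the two points
$$\big(\xi\pm\ell e,\ t-m(\xi)+\psi(\xi\pm\ell e)\big)\in S,$$
and both of these maps of $(\xi,t)$ are measure-preserving bijections. If $K$ is convex, one of the three points belongs to $S\triangle K$. Thus
$$|S\triangle K|\ge|W|/3\ge c\ell^2\quad\text{for every convex }K.$$
If $E$ has the property in Theorem 3.2, take $K=\operatorname{int}\operatorname{conv}(S\setminus E)$. Then $S\triangle K\subset E$ up to a null set, and so $|E|\ge c\ell^2$.

**EXAMPLE 3.2.** *With an equality constraint, statement (ii) of Theorem 3.2 cannot be replaced by System 2.*

Let $d=2$, $Y_+=[0,\infty)\times\{0\}$ and $t(y)=y_1$. Let $F$ be single-valued, with
$$F(D)=\big(\{0\}\times[-\tfrac14,\tfrac14]\big)\cup\{(-\tfrac14,\tfrac14)\}.$$
Then $S$ is the union of a rectangle and a segment, so its defect is zero. Yet neither system is solvable for $b$ in the interior of the triangle $\operatorname{conv}F(D)$.

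With inequality constraints alone, System 2 can be kept, at the price of a smaller exponent.

**THEOREM 3.3.** Let $Y_2=\{O\}$, and fix $u\in\operatorname{int}Y_+$ with $t(u)=1$. Suppose that $F(D)\subset U(O,1/2)$ and that $F$ has defect at most $\eta$. Then, with $C$ depending only on $d,\alpha,Y_+,t,u$:

(i) the set of $b\in B$ for which neither system is solvable has measure at most $C\eta^{1/(d+1)}$;

(ii) if $b\in B$ and System 1 has no solution, then there is $y^*\in Y_+^*$ with $\langle u,y^*\rangle=1$ and
$$\langle y-b,y^*\rangle\ge-C\eta^{1/(2d)},\quad\forall y\in F(D).$$

Any bounded range can be brought into $U(O,1/2)$ by scaling.

Proof. Put $K=(\operatorname{conv}F(D)+Y_+)\cap B$. Choose constants $\rho\ge1\ge r>0$, independent of $F$, with $K\subset U(O,\rho)$ and $U(u,r)\subset\operatorname{int}Y_+$. Put $\kappa=r/(16\rho)$, and choose $a=\alpha^j\le\kappa/(d+1)$. By Lemma 2.1, $\int_Sv_a\le C\eta$.

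For $p\in F(D)$, the ball $U(p+u/4,r/4)$ lies in $S$. Averaging over the concentric ball of half the radius, we find a point $o$ with $U(o,r/8)\subset S$ and $v_a(o)\le C\eta$. In particular, $o+\kappa(K-o)\subset S$.

Let $0<\delta\le1/4$, and divide $R^d$ into grid cubes of diameter $r\delta$. In each cube contained in $S$, choose a point where $v_a$ is at most its mean over the cube. Let $V$ consist of these points and $o$, and put $P_\delta=\operatorname{conv}V$. Lemma 3.1 gives
$$|P_\delta\setminus S|\le C\delta^{-d}\eta.\tag{3.9}$$

Let $y=p+k\in B$, with $p\in F(D)$ and $k\in Y_+$. The point $y'=p+(1-4\delta)k+\delta u$ satisfies $t(y')\le1-\delta$ and $\|y-y'\|\le C\delta$. The ball $U(y',r\delta)$ lies in $S$, so it contains a point of $V$. By Lemma 3.3, there is a constant $C_1\ge1$ with
$$K\subset P_\delta+U(O,C_1\delta).\tag{3.10}$$

(i). By (3.9), (3.10) and Steiner's formula, $|K\setminus S|\le C(\delta+\delta^{-d}\eta)$. Take $\delta=\eta^{1/(d+1)}$; if this exceeds $1/4$, use $|K|\le C$ instead. At every point of $B$ outside $K\setminus S$, one of the systems is solvable.

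(ii). Suppose that $0<\delta\le1/4$ and $b-\delta u\in q+Y_+$ for some $q\in\operatorname{conv}F(D)$. The ball $U(q+\delta u/2,r\delta/2)$ lies in $K$. It also lies in $b-Y_+$, so it misses $M$. Put $\delta'=r\delta/(4C_1)$. Comparing support functions in (3.10), we see that the concentric ball of radius $r\delta/4$ lies in $P_{\delta'}$. Hence (3.9) gives $\delta^{2d}\le C\eta$.

For small $\eta$ it follows that
$$b-C_2\eta^{1/(2d)}u\notin\operatorname{conv}F(D)+Y_+$$
with a suitable constant $C_2$. After enlarging $C_2$ this holds for all $\eta$, because $t(b-2u)<-1/2$. Separate this point from $\operatorname{conv}F(D)+Y_+$, and normalize the functional by $\langle u,y^*\rangle=1$. □

**EXAMPLE 3.3.** *The exponent $1/(d+1)$ is optimal for every $\alpha$, every $d\ge2$, and all $Y_+,t,u$ in Theorem 3.3.*

Let $\Omega=\{y:t(y)=0,\ \|y\|\le1/2\}$ and $F(D)=\Omega\cup\{-\delta u\}$, with $\delta>0$ small. Put
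$$M'=\Omega+\operatorname{int}Y_+,\qquad L=-\delta u+\operatorname{int}Y_+,\qquad T=L\cap\{t\le0\}.$$
Then $T\subset U(O,C\delta)$. Every ray of $L$ from its apex crosses $\{t=0\}$ inside $\Omega$. So $L\cap\{t>0\}\subset M'$ and $M=M'\cup T$.

Since $M'$ is convex, a bad pair has a point $y\in T$. Let $\lambda\in\{\alpha,\beta\}$ be its weight, and put $\mu=1-\lambda$. Suppose that the other point is $z+k$, with $z\in\Omega$, $k\in\operatorname{int}Y_+$ and $t(k)>\lambda\delta/\mu$. Then $y+(\mu/\lambda)k\in M'$, and so $\lambda y+\mu(z+k)\in M'$. The other point of a bad pair therefore lies in $S\cap\{t\le C\delta\}$, which has measure at most $C\delta$. Thus the defect is at most $C\delta^{d+1}$.

On the other hand, neither system is solvable on $(\operatorname{int}\operatorname{conv}F(D))\setminus T$. This set has measure at least $c\delta-C\delta^d\ge c\delta/2$.

## 4. OPTIMALITY CONDITIONS

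Let $Z_+\subset Z$ be a closed pointed convex cone with interior points, and let $f:D\to2^Z$ have nonempty values. Consider the problem
$$\text{(P)}\qquad\min f(x),\quad\text{s.t. }-g(x)\cap Y_{1+}\ne\emptyset.$$

**DEFINITION 4.1.** A pair $(x_0,y_0)$ is *weakly efficient* if $x_0$ is feasible, $y_0\in f(x_0)$, and $(y_0-f(x))\cap\operatorname{int}Z_+=\emptyset$ for all feasible $x$.

We apply Section 3 to $H(x)=f(x)\times g(x)$ in $Z\times Y_1=R^d$, ordered by $Z_+\times Y_{1+}$. Fix $t$ and $u=(u_0,u_1)$ for this cone as in Theorem 3.3. Inequalities involving sets are meant for all their elements.

**THEOREM 4.1.** Assume that:

(i) $H(D)\subset U(O,1/2)$, and $H$ has defect at most $\eta$;

(ii) $(x_0,y_0)$ is a weakly efficient pair of (P).

Put $\varepsilon=C\eta^{1/(2d)}$, with $C$ from Theorem 3.3. Then there is $(z^*,y_1^*)\in Z_+^*\times Y_{1+}^*$ with $\langle u_0,z^*\rangle+\langle u_1,y_1^*\rangle=1$ such that
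$$\langle f(x),z^*\rangle+\langle g(x),y_1^*\rangle\ge\langle y_0,z^*\rangle-\varepsilon,\quad\forall x\in D,\tag{4.1}$$
$$-\varepsilon\le\inf\langle g(x_0),y_1^*\rangle\le0.\tag{4.2}$$
If $p+\theta u_1\in-Y_{1+}$ for some $p\in g(D)$ and $\theta>\varepsilon$, then $z^*\ne O$.

Proof. The point $b=(y_0,O)$ has norm at most $1/2$, so $b\in B$. By weak efficiency, System 1 for $H$ has no solution at $b$. Theorem 3.3(ii) gives (4.1). Taking $x=x_0$ and the element $y_0$ gives the left inequality in (4.2), and feasibility gives the right one. If $z^*=O$, then $\langle u_1,y_1^*\rangle=1$. Hence $\langle p,y_1^*\rangle\le-\theta<-\varepsilon$, contrary to (4.1). □

**EXAMPLE 4.1.** *The exponent $1/(2d)$ in Theorems 3.3 and 4.1 is optimal for every $\alpha$ and every $d\ge2$, already for the nonnegative orthant.*

Take a scalar objective and $d-1$ scalar constraints. Put $u=(1,\dots,1)/\sqrt d$ and $t=\langle\cdot,u\rangle$. Let $D=\{1,\dots,d\}$ and, for small $\delta>0$,
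$$H(i)=\{\delta e_i-w\},\qquad w=\tfrac{3\delta}4(0,1,\dots,1),$$
where the $e_i$ are the unit vectors. Then $M+w$ is the open orthant with the cube $(0,\delta]^d$ removed. Both points of a bad pair lie in $[0,\delta/\min(\alpha,\beta)]^d-w$. Since $|S|\ge c$, the defect is at most $C\delta^{2d}$.

Only $i=1$ is feasible, so $y_0=\delta$ and $b=\delta e_1$. Every coordinate of the average of the $d$ points $\delta e_i-w-b$ is at most $-\delta/4$. Therefore (4.1) forces $\varepsilon\ge\sqrt d\,\delta/4$ for every normalized multiplier.

**Remark.** Theorem 4.1 does not extend to equality constraints. Read Example 3.2 as the problem of minimizing $y_1$ over $F(D)$ subject to $y_2=0$. The defect and the optimal value are zero, and $(1,0)\in\operatorname{int}(F(D)+Y_+)$, which is the interior condition in Theorem 4.1 of Ref. 2. Nevertheless, for every real $\lambda$,
$$\inf_{y\in F(D)}(y_1+\lambda y_2)=\tfrac14\min(-|\lambda|,\lambda-1)\le-\tfrac18.$$
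So with an equality constraint, a null set of bad pairs can destroy the multiplier rule of Ref. 2.
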